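# Weighing Trajectories: Optimal and Horizon-Free Query Complexity of RLHF, with or without a Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement Learning from Human Feedback (RLHF) solves long tasks from few comparisons. Yet existing Bradley–Terry guarantees for stochastic environments grow exponentially with the horizon $H$, and rely on knowing the link function. In this work, we determine the query complexity of RLHF when the agent may choose where the two compared trajectory segments begin and end. For $d$-dimensional linear rewards and arbitrary dynamics, $\tilde\Theta(d+d^2/\varepsilon^2)$ Bradley–Terry comparisons are necessary and sufficient to come within $\varepsilon$ of an optimal value that can be as large as $H$. The horizon enters only through logarithms, and our algorithm is efficient given any standard policy optimizer.

Once $\varepsilon$ exceeds a polylogarithmic threshold, the same number of comparisons suffices *without a link function*: the annotator only has to favor the better segment. An efficient variant uses $\tilde O(d^{9/2})$ comparisons. The key tool is a procedure that builds a measuring scale out of the agent's own trajectories. If compared segments must have equal lengths, or must both start at the initial state, then $\Omega(H^2/\varepsilon^2)$ Bradley–Terry comparisons are needed, and learning without a link incurs a loss of $\Omega(H)$.

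## 1 Introduction

In RLHF (Christiano et al., 2017), an agent observes no rewards. It shows a human two pieces of behavior and is told which one is better. Human time is the scarce resource, so a basic question is how many comparisons are needed.

Du et al. (2024) studied this question for policy optimization with exploration, aiming to explain why little feedback is enough in practice. They showed that their algorithm uses far fewer queries than transitions. However, their query bound scales as $\kappa^2d^7/\varepsilon^{12}$, where $\kappa=e^{\Omega(H)}$ is the inverse of the smallest slope of the sigmoid. It also requires a special baseline policy. Other analyses have better exponents but retain $\kappa$ (Table 1).

These results also assume that the agent knows how a difference in return translates into a preference probability. Without this knowledge, the optimal policy is not identifiable (Wang et al., 2023). Theory thus suggests that long-horizon RLHF is both expensive and fragile.

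We show that both difficulties can be overcome by choosing the endpoints of the compared segments. An annotator behaves like a balance, which is informative when its two loads are nearly equal. By repeatedly halving one trajectory according to the annotator's judgment, the agent obtains a set of standard weights. It can then weigh other trajectories against them, using the additivity of returns in place of a link function.

Our main contributions are as follows.

- We prove that the query complexity under the Bradley–Terry model is $\tilde\Theta(d+d^2/\varepsilon^2)$ (Theorems 5.1 and 5.4). The algorithm needs no baseline policy. Combined with policy gradient, it runs in polynomial time in linear MDPs.
- We obtain the same query complexity without a link function, for every $\varepsilon$ above a polylogarithmic threshold (Theorem 5.2). We also give an efficient variant and an extension to general reward classes (Theorem 6.1).
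- We show that in any MDP, optimizing a nonnegative reward model that orders segments correctly loses at most $6$, regardless of $H$ (Theorem 4.1). A constant loss is unavoidable.
- We show that these results need both freedoms, the starting points and the lengths (Theorem 5.5).

| Work | Queries | Link | Oracle-efficient | Number of queries |
|---|---|---|---|---|
| Du et al. (2024) | random segments | known | yes | $\kappa^2d^7/\varepsilon^{12}$ |
| Zhan et al. (2024) | whole trajectories | known | no | $\kappa^2d^2/\varepsilon^2$ |
| Schlaginhaufen et al. (2025) | whole trajectories | known | yes | $\kappa d^3/\varepsilon^2$ |
| Theorem 5.1 | chosen segments | known | yes | $d+d^2/\varepsilon^2$ |
| Theorem 5.2(i) | chosen segments | none | no | $d+d^2/\varepsilon^2$ |
| Theorem 5.2(ii) | chosen segments | none | yes | $d^{9/2}$ |
| Lower bound (Theorem 5.4) | chosen segments | known | – | $d+d^2/\varepsilon^2$ |

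*Table 1. Query complexity for linear rewards, up to logarithms. Polynomial factors in $H$ and the norm bounds are omitted in the first three rows only. Theorem 5.2 requires $\varepsilon$ to exceed a polylogarithmic threshold.*

## 2 Related Work

**Known link.** Besides the works in Table 1, Pacchiano et al. (2021), Wang et al. (2023) and Wu & Sun (2024) analyze RLHF with bounds that depend on $\kappa$. Chen et al. (2025) avoid $\kappa$ in contextual bandits by comparing against increasingly strong opponents. Du et al. (2025) and Assmus et al. (2026) study how a fixed segment length affects learning.

**Unknown link.** Zhang & Ying (2025) prove convergence to stationary policies. Knox et al. (2022), Skalse et al. (2023) and Wang et al. (2023) show that ordinal comparisons need not identify the reward or the optimal policy. We bound the cost of this ambiguity and give globally near-optimal algorithms.

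**Techniques.** Building a scale from order and concatenation is the idea of extensive measurement (Krantz et al., 1971). The proof of Theorem 4.1 is modeled on horizontal chord arguments (Hopf, 1937). Generalizing from a sorted sample is inspired by Kane et al. (2017). We explore with Gaussian reward directions as in Schlaginhaufen et al. (2025), and analyze the resulting design through its Gaussian width, following Katz-Samuels et al. (2020). We also use inverse binomial sampling (DeGroot, 1959), determinant potentials (Abbasi-Yadkori et al., 2011) and an update in the style of the ellipsoid method.

## 3 Formulation

Consider a discounted MDP $(\mathcal S,\mathcal A,r,P,\gamma,s_{\rm init})$ with unknown transitions and an unobserved reward $r:\mathcal S\times\mathcal A\to[0,1]$. Let $H=1/(1-\gamma)$. A trajectory starts at $s_{\rm init}$ and stops with probability $1-\gamma$ after each step.

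A *segment* $x$ is a contiguous part of a trajectory, and its *return* $R(x)$ is the undiscounted sum of its rewards. The value of a policy is therefore $V^\pi=\mathbb E_{\tau\sim\pi}R(\tau)\in[0,H]$. For another reward $r'$, we write $R'$ for its return. Given a policy class $\Pi$, the goal is to find, with probability $1-\delta$, a policy with $V^\pi\ge V^*-\varepsilon$, where $V^*=\sup_{\pi\in\Pi}V^\pi$.

A *query* is a pair $(x,y)$ of segments of observed trajectories, and the answer names a winner. Du et al. (2024) also query segments, with random starting times and independent random lengths. We let the agent choose the endpoints. In a countable MDP, their sampler produces every such segment with positive probability.

For convenience, we allow the empty segment $\emptyset$. This adds no power: if $z$ is the step following $x$, then the query $(xz,z)$ has the same return difference as $(x,\emptyset)$.

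### 3.1 Human Feedback

**Assumption 3.1 (Link-Free Annotator).** For a known $c\in(0,1/2]$, conditionally on the past, the segment with the larger return wins with probability at least $\frac12+c\min\{|R(x)-R(y)|,1\}$.

The winning probability may otherwise depend arbitrarily on the two segments and on the history.

**Assumption 3.2 (Bradley–Terry Annotator).** Conditionally on the past, $x$ wins with probability $F(R(x)-R(y))$, where $F(z)=1/(1+e^{-z})$.

Assumption 3.2 implies Assumption 3.1 with $c=1/5$.

### 3.2 Linear Function Approximation and Policy Optimization

The next two assumptions are used only in Section 5.

**Assumption 3.3 (Linear Reward).** $r(s,a)=\phi(s,a)^\top\mu$, where $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ is known, $\|\phi(s,a)\|_2\le1$, and $\|\mu\|_2\le B$ for a known $B\ge1$.

Let $\phi(x)$ be the sum of the features along $x$, and let $\phi(\pi)=\mathbb E_{\tau\sim\pi}\phi(\tau)$.

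**Assumption 3.4 (Policy Optimizer).** For a known $\nu\in\mathbb R^d$ and any prescribed confidence, $\mathtt{Opt}(\nu,\varepsilon')$ returns $\pi\in\Pi$ with $\nu^\top\phi(\pi)\ge\sup_{\pi'\in\Pi}\nu^\top\phi(\pi')-\varepsilon'$.

This is standard RL with a known reward, and uses no human feedback.

**Notation.** $C$ denotes a sufficiently large absolute constant, which may change between occurrences. Let
$$\iota=C\log\frac{2dHB}{c\,\delta\min\{\varepsilon,1\}},\qquad L=\lceil H\iota\rceil,\qquad J=\lceil\log_2L\rceil .$$
The notation $\tilde O$ hides powers of $\iota$. Our algorithms truncate trajectories at $L$ steps and run $\mathtt{Opt}$ with failure probability $e^{-\iota}$.

"Polynomial" refers to $d,H,B,1/c,1/\varepsilon,\iota$. "With high probability" means with failure probability at most a polynomial times $e^{-\iota}$. By the choice of $\iota$, polynomially many such events hold together with probability $1-\delta$.

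## 4 Measuring Returns by Comparisons

This section places no structural assumption on the reward or the dynamics.

### 4.1 What the Order of Segments Reveals

**Theorem 4.1.** *Let $\Delta\ge0$. Let $r'\ge0$ be a bounded reward such that $R(x)>R(y)+\Delta$ implies $R'(x)>R'(y)$ for all nonempty segments $x,y$ of feasible trajectories. Then there is $\alpha\ge0$ with $|\alpha R'(x)-R(x)|\le6(1+\Delta)$ for every segment $x$. Moreover, every policy that is optimal for $r'$ is $6(1+\Delta)$-optimal for $r$.*

**Remark.** Non-identifiability therefore costs only a few steps of reward, out of a range of $H$. The model may even misorder all pairs whose returns are within $\Delta$ of each other.

### 4.2 The Weighing Procedure

For $\eta\in(0,1]$, $\mathtt{Test}(x,y,\eta)$ repeats the query $(x,y)$ for $\lceil2\iota/(c\eta)^2\rceil$ rounds. It *passes* if $x$ wins at least a fraction $\frac12+\frac{c\eta}2$ of them. By the Azuma–Hoeffding inequality, with probability $1-e^{-\iota}$ the test is *correct*, meaning that
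$$\text{pass}\ \Rightarrow\ R(x)\ge R(y),\qquad \text{fail}\ \Rightarrow\ R(x)<R(y)+\eta. \tag{1}$$
Tests use $\eta=1$ unless stated otherwise. We use five routines.

- $\mathtt{Champion}(\tau_1,\dots,\tau_n;\eta)$ scans the list, and replaces the incumbent by $\tau_i$ whenever $\mathtt{Test}(\tau_i,\text{incumbent},\eta)$ passes.
- $\mathtt{Standards}(\sigma_0)$ takes a trajectory $\sigma_0$, called the *ruler*. For $j<J$, it binary searches over the split points of $\sigma_j$, testing each prefix against the remaining suffix. The empty prefix counts as failing and the full prefix as passing. The search ends with a passing prefix $\sigma_{j+1}$ that is one step longer than a failing one.
- $\mathtt{Match}(x,\sigma)$ fails if $\mathtt{Test}(x,\sigma)$ fails. Otherwise, it performs the same search over prefixes of $x$, testing them against $\sigma$, and returns the final passing prefix.
- $\mathtt{Heavy}(\tau)$ holds if $\mathtt{Match}(\tau,\sigma_0)$ succeeds and the rest of $\tau$ passes a test against $\sigma_0$.
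- $\mathtt{Cut}(\tau)$ matches the remaining part of $\tau$ against $\sigma_j$, once for each $j=0,\dots,J$. Upon success, it removes the matched prefix and calls it a *piece of level $j$*. The final leftover is the piece of level $J+1$.

Let $\rho=R(\sigma_0)$. Let $w_j=2^{-j}$ for $j\le J$, and $w_{J+1}=0$.

**Lemma 4.2 (Weighing).** *Suppose that all tests are correct.*

*(a) $\mathtt{Champion}$ returns a trajectory whose return exceeds $\max_iR(\tau_i)-\eta$.*

*(b) If $\tau$ is heavy, then $R(\tau)\ge2\rho$. Otherwise, $R(\tau)\le2\rho+4$.*

*(c) If $R(\tau)\le2\rho+4$, then $\mathtt{Cut}(\tau)$ uses $O(J^2)$ tests, and each piece $x$ of level $j$ satisfies*
$$w_j\rho\le R(x)\le w_j\rho+5. \tag{2}$$
*Hence $0\le R(\tau)-q\rho\le5(J+2)$, where $q\in[0,2]$ is the sum of $w_j$ over the pieces.*

Thus polylogarithmically many comparisons measure a return to within $O(\log L)$, up to the common unit $\rho$. Under the Bradley–Terry model, the residual $R(\tau)-q\rho$ can also be estimated, because it is a combination of nearly balanced comparisons.

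**Lemma 4.3 (Ratings from Comparisons).** *Suppose Assumption 3.2 holds. Given trajectories $\tau_1,\dots,\tau_n$ and $\eta,b\in(0,1/2]$, a two-stage procedure outputs $y_1,\dots,y_n$, using $\tilde O(n/\eta^2+1/b^2)$ queries with high probability. With high probability over the first stage, and conditionally on it,*
$$y_i=\alpha R(\tau_i)+b_i+\zeta_i .$$
*Here $\alpha\in[\frac12,\frac32]$ and $|b_i|\le5(J+2)b$ are constants. The $\zeta_i$ are independent and centered, and $\|\zeta_i\|_{L_p}\le CpJ\eta$ for all $p\ge1$.*

The proofs are in Appendix A.

## 5 RLHF with Linear Function Approximation

Both of our algorithms explore through a subroutine $\mathtt{Probe}(U)$, where $U$ is positive definite. It first selects directions in one of two modes.

- *Gaussian mode* uses $\lceil2\iota\rceil$ draws from $\mathcal N(0,U^{-1})$ and their negatives. In this mode, let $A=3\sqrt{d\iota}$.
- *Net mode* uses a symmetric $\frac12$-net of the unit sphere of $\|\cdot\|_U$, which has $e^{O(d)}$ points. In this mode, let $A=1$.

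For each direction $\xi$, it runs the policy $\mathtt{Opt}(\xi,\frac13)$ for $\lceil18L^2\|\xi\|_2^2\iota\rceil$ trajectories. It returns the pair $(\xi,\tau)$ with the largest value of $\xi^\top\phi(\tau)$.

### 5.1 Algorithm Weigh-RLHF

**Algorithm 1** $\mathtt{Weigh\text{-}RLHF}$ (Gaussian mode)

1. Set $U\leftarrow\lambda I$, where $\sqrt\lambda=\min\{\varepsilon,1\}/(100AB)$.
2. Call $\mathtt{Probe}(U)$. If its trajectory satisfies $\|\phi(\tau)\|_{U^{-1}}>1$, add $\tau$ to the *pool*, add $\phi(\tau)\phi(\tau)^\top$ to $U$, and repeat this line.
3. Let the pool be $\tau_1,\dots,\tau_n$. If $n=0$, return any policy.
4. Obtain $y_1,\dots,y_n$ from Lemma 4.3, with $\eta=\min\{\frac12,\frac{\varepsilon}{CA\iota^{5/2}}\}$ and $b=\min\{\frac12,\frac{\varepsilon}{CA\iota\sqrt n}\}$.
5. Return $\mathtt{Opt}(\hat\mu,\varepsilon/8)$, where $\hat\mu=U^{-1}\sum_iy_i\phi(\tau_i)$.

### 5.2 Algorithm Sort-RLHF

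Without a link, the residuals in Lemma 4.2 are biased. Regression can amplify a bias by a power of $d$, so we extract further information by *sorting* the pieces within each level.

**Human Feedback Collection.** Each level stores a *chain* $x_0,\dots,x_k$ with $R(x_0)\le\dots\le R(x_k)$, together with some *ties*. To insert a piece $x$, we binary search the chain. At a chain element $z$:

- If $\mathtt{Test}(x,z,\eta)$ passes, move right.
- Otherwise, if $\mathtt{Test}(z,x,\eta)$ passes, move left.
- Otherwise, stop and store $x$ as tied to $z$, outside the chain.

By (1), the chain remains exactly sorted, and tied pieces differ in return by less than $\eta$.

The *edges* of a level are the feature differences of its consecutive chain elements and of its tied pairs. Let $\mathcal G$ be the multiset that contains, for each nonempty level $j$:

- the anchor $\phi(x_0)-w_j\phi(\sigma_0)$;
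- the dyadic differences $\phi(x_{(i+1)2^l})-\phi(x_{i2^l})$, for all $i,l\ge0$ with $(i+1)2^l\le k$;
- the feature differences of the tied pairs.

In net mode, let $m=\lceil Cd\iota\rceil$ and $\eta=\min\{1,\varepsilon/(C\iota^{5/2}\sqrt m)\}$. In Gaussian mode, let $m=\lceil40dA\rceil$ and $\eta=1/(2A\sqrt d)$.

**Algorithm 2** $\mathtt{Sort\text{-}RLHF}$ (either mode)

1. Run Lines 1–3 of Algorithm 1 in the chosen mode. Set $\sigma_0\leftarrow\mathtt{Champion}(\tau_1,\dots,\tau_n;\eta_0)$, where $\eta_0=\min\{1,\varepsilon/(16A\sqrt n)\}$.
2. Start a *phase*: run $\mathtt{Standards}(\sigma_0)$, empty all levels and set $\Lambda\leftarrow B^{-2}I$. If more than $1+\log_2(L/\eta_0)$ phases have started, return any policy.
3. Set $U\leftarrow\Lambda+\sum_{g\in\mathcal G}gg^\top+\phi(\sigma_0)\phi(\sigma_0)^\top$ and $(\xi,\tau)\leftarrow\mathtt{Probe}(U)$. Let $M$ be the maximum of $|\xi^\top\phi(x)|$ over stored pieces $x$, or $0$ if there are none.
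4. If $\xi^\top\phi(\tau)\le(J+2)(M+2)$, return $\mathtt{Opt}(U^{-1}\phi(\sigma_0),1/L)$.
5. If $\tau$ is heavy, set $\sigma_0\leftarrow\tau$ and go to Line 2.
6. Run $\mathtt{Cut}(\tau)$. Insert the piece $x$ with the largest $\xi^\top\phi(x)$ into its level.
7. If this level now has $m$ edges $g_1,\dots,g_m$, set
$$\Lambda\leftarrow\Big(1-\frac1{2d}\Big)\Lambda+\frac4m\sum_{i=1}^m\frac{g_ig_i^\top}{\|g_i\|^2_{\Lambda^{-1}}}$$
and empty all levels. In either case, go to Line 3.

### 5.3 Theoretical Guarantees

Call an algorithm *oracle-efficient* if it uses polynomial time and polynomially many transitions outside $\mathtt{Opt}$, and makes polynomially many calls $\mathtt{Opt}(\nu,\varepsilon')$, each with $\|\nu\|_2/\varepsilon'$ polynomial.

**Theorem 5.1.** *Under Assumptions 3.2–3.4, for every $\varepsilon>0$, with probability at least $1-\delta$, $\mathtt{Weigh\text{-}RLHF}$ is oracle-efficient and returns an $\varepsilon$-optimal policy using $\tilde O(d+d^2/\varepsilon^2)$ queries.*

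**Theorem 5.2.** *Suppose Assumptions 3.1, 3.3 and 3.4 hold, and $\varepsilon\ge C\iota^3$. With probability at least $1-\delta$, $\mathtt{Sort\text{-}RLHF}$ returns an $\varepsilon$-optimal policy, and:*

*(i) in net mode, it uses $\tilde O\big((d+d^2/\varepsilon^2)/c^2\big)$ queries;*

*(ii) in Gaussian mode, it is oracle-efficient and uses $\tilde O(d^{9/2}/c^2)$ queries.*

*Proof Sketch.* For Theorem 5.1, the pool has $\tilde O(d)$ trajectories, and the set of policy features has Gaussian width $\tilde O(\sqrt d)$ in the pool's geometry. It therefore suffices to rate each trajectory to precision about $\varepsilon/\sqrt d$.

For Theorem 5.2, the increments of $R$ along a chain are nonnegative and sum to at most $5$. Their squares sum to at most $25$, *however long the chain is*. This gives a confidence ellipsoid of polylogarithmic radius, apart from the ties, whose contribution is controlled by $\eta$. The difficulty is that inserting a piece destroys an edge. We show that a determinant potential grows nevertheless. See Appendix B for full proofs. $\square$

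**Corollary 5.3 (Policy Gradient).** *Consider a linear MDP with finitely many actions, where $P(\cdot|s,a)=\phi(s,a)^\top\psi(\cdot)$ and $\|\int f\,d\psi\|_2\le B$ whenever $\|f\|_\infty\le1$. Let $\Pi$ contain all policies. Then Theorems 5.1 and 5.2(ii) hold without Assumption 3.4, with polynomially many transitions and a running time that is also polynomial in $|\mathcal A|$.*

*Proof.* In such an MDP, the policy gradient algorithm PC-PG finds a near-optimal policy for any known $[0,1]$-valued linear reward of bounded norm, with polynomial samples and time (Agarwal et al., 2020). The constant function is linear, since $1=\phi^\top\int d\psi$. Hence PC-PG, run on the reward $(1+\nu^\top\phi/\|\nu\|_2)/2$ to accuracy $\varepsilon'/(2\|\nu\|_2)$, implements $\mathtt{Opt}(\nu,\varepsilon')$. $\square$

### 5.4 Lower Bounds and Insight into Query Efficiency

The following bounds hold for known dynamics and any algorithm that succeeds with probability $0.9$. They are proved in Appendix C.

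**Theorem 5.4.** *Let $d\ge2$, $B=1$ and $\varepsilon\le H/80$. Under Assumptions 3.2 and 3.3, finding an $\varepsilon$-optimal policy requires $\Omega(d+d^2/\varepsilon^2)$ queries in the worst case.*

**Theorem 5.5.** *Let $\gamma\ge1/2$ and $d=B=2$.*

*(i) Under Assumption 3.1, no number of queries guarantees an accuracy $\varepsilon<1/16$.*

*(ii) Suppose that queries are restricted to two segments of equal length, or alternatively to two prefixes of trajectories. Under Assumption 3.2, $\Omega(H^2/\varepsilon^2)$ queries are then necessary for $\varepsilon\le H/240$. Under Assumption 3.1, no number of queries guarantees an accuracy $\varepsilon<H/160$.*

Du et al. (2024) attributed the efficiency of RLHF to the reuse of one reward model over many policy updates. Our results show that the gap between queries and transitions is a property of the problem itself. Even with a known reward, $\Omega(H^3/\varepsilon^2)$ transitions can be necessary (Azar et al., 2013), while the number of queries grows only polylogarithmically with $H$.

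The reason is that a balanced comparison of two long segments constrains a sum of many rewards to within a constant. Theorem 5.5(ii) shows that the common practice of comparing clips of equal length can forfeit this benefit.

## 6 RLHF with General Function Approximation

We now suppose that $r$ belongs to a known class $\mathcal R$ of $[0,1]$-valued rewards. Consider pairs $(x_i,y_i)$ of segments of length at most $L$. Call a sequence of such pairs *independent* if, for each $i$, some $r_i\in\mathcal R$ satisfies
$$\sum_{k<i}\big(R_i(x_k)-R_i(y_k)\big)^2\le25\quad\text{and}\quad|R_i(x_i)-R_i(y_i)|>5 .$$
Let $d_E\ge1$ bound the length of independent sequences. One may take the eluder dimension (Russo & Van Roy, 2013), at scale $5$, of the return differences of $\mathcal R\cup\{0\}$. This is $\tilde O(d)$ for linear rewards, but may grow with $L$ for other classes. In this section, $d_E$ replaces $dB$ in the definition of $\iota$.

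**Theorem 6.1.** *Suppose Assumption 3.1 holds. Let $\mathcal T$ be any set of trajectories of length at most $L$ that are available to the agent. Using $\tilde O(d_E^4/c^2)$ queries, regardless of $|\mathcal T|$, one can find $\hat r\in\mathcal R$ such that, with probability $1-\delta$, some $\alpha\in[0,2]$ satisfies*
$$|R(\tau)-\alpha\hat R(\tau)|\le30(J+2)\quad\text{for all }\tau\in\mathcal T .$$
*If $\mathcal T$ contains all feasible trajectories of length at most $L$, then every optimal policy for $\hat r$ is $O(\log L)$-optimal.*

The proof is in Appendix D. This result bounds queries only, and makes no claim about computation.

## 7 Conclusion

We determined the query complexity of RLHF with linear rewards and chosen segments, up to logarithms. It has no polynomial dependence on the horizon, and knowing the link function matters only for a polylogarithmic amount of value.

Several gaps remain. Our efficient link-free algorithm has a worse dependence on $d$ than the inefficient one. Our link-free query bounds have a polylogarithmic error floor, whereas the identification floor is a constant. We have not optimized the number of transitions or treated optimizers with nonzero transfer error. Finally, the method relies on nonnegative rewards and on annotators whose accuracy does not deteriorate with segment length. Both hold in the model of Du et al. (2024), and relaxing them is an interesting direction.

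## A Proofs for Measuring Returns by Comparisons

### A.1 Proof of Theorem 4.1

Let $\omega=1+\Delta$. If all segments have return at most $6\omega$, both claims hold with $\alpha=0$. Otherwise, fix a segment $\sigma$ with $\rho=R(\sigma)>6\omega$. Comparing $\sigma$ with a single step shows that $R'(\sigma)>0$. Rescale $r'$ so that $R'(\sigma)=\rho$. We claim that
$$-2\omega\le R'(y)-R(y)\le4\omega\quad\text{whenever } t:=R(y)\le\rho. \tag{3}$$

We use two facts. First, since $r\in[0,1]$, a segment with return at least $a\ge0$ has a prefix and a suffix with return in $[a,a+1)$. If its return exceeds $a$, the same holds with $(a,a+1]$. Second, since $r'\ge0$, the implication $R(x)>R(y)+\Delta\Rightarrow R'(x)\ge R'(y)$ also holds when $y$ is empty.

**Upper bound.** First suppose $t\le\rho-2\omega$. Split $\sigma=\sigma^-\sigma^+$, where the prefix $\sigma^-$ maximizes $R'-R$. Then $R'\le R$ on prefixes of $\sigma^+$, and $R'\ge R$ on suffixes of $\sigma^-$.

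If $R(\sigma^+)>t+\Delta$, take a prefix $u$ of $\sigma^+$ with $R(u)\in(t+\Delta,t+\omega]$. Then $R'(y)\le R'(u)\le t+\omega$.

Otherwise, $R(\sigma^-)\ge\rho-t-\Delta$. Take a suffix $u$ of $\sigma^-$ with $R(u)\in[\rho-t-2\omega,\rho-t-2\omega+1)$. Split $\sigma=pz$ with $R(p)\in(R(u)+\Delta,R(u)+\omega]$. Then $R(z)>t+\Delta$, so
$$R'(y)\le R'(z)=\rho-R'(p)\le\rho-R'(u)\le\rho-R(u)\le t+2\omega .$$

A general $y$ with $t\le\rho$ splits into two parts, each with return at most $\rho/2+1\le\rho-2\omega$. Adding their bounds gives $R'(y)\le t+4\omega$.

**Lower bound.** We may assume $t>2\omega$. Now let the prefix $\sigma^-$ minimize $R'-R$. Then $R'\ge R$ on prefixes of $\sigma^+$, and $R'\le R$ on suffixes of $\sigma^-$.

If $R(\sigma^+)\ge t-\omega$, take a prefix $u$ of $\sigma^+$ with $R(u)\in[t-\omega,t-\Delta)$. Then $R'(y)\ge R'(u)\ge t-\omega$.

Otherwise, split $\sigma=pz$ with $R(z)\in[t-\omega,t-\Delta)$, so that $p$ is a prefix of $\sigma^-$. If $R(\sigma^-)>R(p)+\Delta$, let $u$ be a suffix of $\sigma^-$ with $R(u)\in(R(p)+\Delta,R(p)+\omega]$. If not, let $u=\sigma^-$. In both cases, $R'(p)\le R'(u)\le R(u)\le R(p)+\omega$. Hence
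$$R'(y)\ge R'(z)=\rho-R'(p)\ge R(z)-\omega\ge t-2\omega .$$
This proves (3).

**A common scale.** Undo the rescaling. For each segment $y$, let $I_y$ be the closed set of $\alpha$ for which $\alpha R'(y)-R(y)\in[-2\omega,4\omega]$. The set $I_\sigma$ is a compact subset of $(0,\infty)$. Any finite family of these sets that includes $I_\sigma$ has a common point: apply (3) to the segment of largest return in the family. By compactness, one $\alpha>0$ lies in every $I_y$.

Taking expectations gives $-2\omega\le\alpha V^\pi_{r'}-V^\pi\le4\omega$ for all $\pi$. Therefore a maximizer of $V_{r'}^\pi$ is $6\omega$-optimal. $\square$

### A.2 Proof of Lemma 4.2

By (1), the incumbent's return never decreases, and it exceeds $R(\tau_i)-\eta$ once $\tau_i$ has been scanned. This proves (a).

In $\mathtt{Standards}$, the return of the prefix minus that of the suffix is below $1$ at a failing split and nonnegative at a passing split. Moving the split by one step changes it by at most $2$. Hence $D_j:=R(\sigma_{j+1})-R(\sigma_j\setminus\sigma_{j+1})\in[0,3)$. Since $R(\sigma_{j+1})=(R(\sigma_j)+D_j)/2$,
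$$R(\sigma_j)=2^{-j}\rho+\sum_{k<j}2^{k-j}D_k\ \in\ [2^{-j}\rho,\ 2^{-j}\rho+3]. \tag{4}$$

Similarly, a failed $\mathtt{Match}(x,\sigma)$ implies $R(x)<R(\sigma)+1$, and a successful one returns a prefix with return in $[R(\sigma),R(\sigma)+2)$. This proves (b). Together with (4), it also proves (2) for $j\le J$.

We claim that, before level $j$, the remaining part of $\tau$ has return at most $2^{1-j}\rho+4$. This holds for $j=0$. If the match at level $j$ fails, the remaining return is below $2^{-j}\rho+4$ by (4). If it succeeds, at least $2^{-j}\rho$ is removed. The claim follows by induction. Since $\rho\le L\le2^J$, the leftover has return at most $5$. Each match uses $O(J)$ tests, which completes (c). $\square$

### A.3 Proof of Lemma 4.3

**An unbiased estimator.** Suppose $D=R(x)-R(y)\in[0,8]$, and let $p=F(D)$. Let $K$ be the number of losses of $x$ before its first win. Then
$$\mathbb E\sum_{k=1}^K\frac1k=\sum_{k\ge1}\frac{(1-p)^k}k=-\log p .$$
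In a fresh run, let $K'$ be the number of wins before the first loss. Then $\sum_{k\le K'}1/k-\sum_{k\le K}1/k$ has mean $\log\frac p{1-p}=D$.

Both this estimator and its query cost are subexponential with absolute constants. By Bernstein's inequality, an average of $\lceil\eta^{-2}\rceil$ copies has error at most $Cp'\eta$ in $L_{p'}$, for all $p'\ge1$.

**First stage.** Choose $\sigma_0$ by $\mathtt{Champion}$ with $\eta=1$, and build the standards. Then $R(\tau_i)<\rho+1$, so we can cut each $\tau_i$ and obtain $q_i$.

To estimate $\rho$, compare each $\sigma_j$ with $\emptyset$ for $O(\iota)$ rounds. With high probability, this declares $\sigma_j$ small if $R(\sigma_j)\le7$ and large if $R(\sigma_j)\ge8$. Let $j$ be the first index declared small, which exists because $R(\sigma_J)\le4$. Either $j=0$ or $R(\sigma_{j-1})>7$, so (4) gives $2^j\le\max\{1,\rho\}$.

Estimate $R(\sigma_j)$ and $D_0,\dots,D_{j-1}$, each to within $b/2$, using $\tilde O(1/b^2)$ queries. Solving (4) for $\rho$ yields $\hat\rho$ with $|\hat\rho-\rho|\le b\max\{1,\rho\}$.

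**Second stage.** Let $e_i=R(\tau_i)-q_i\rho\in[0,5(J+2)]$. Let $x_j$ denote the piece of $\tau_i$ at level $j$, and let $I$ be the set of levels $j\le J$ that occur. By (4),
$$e_i=\sum_{j\in I}\big(R(x_j)-R(\sigma_j)\big)+R(x_{J+1})+\sum_{k<J}\Big(\sum_{j\in I,\,j>k}2^{k-j}\Big)D_k .$$
This combines at most $2J+2$ return differences, each in $[0,5]$, with coefficients in $[0,1]$. Estimate each difference by $\lceil\eta^{-2}\rceil$ fresh copies of the unbiased estimator. The result is $e_i+\zeta_i$, where the $\zeta_i$ are as claimed.

Set $y_i=q_i\hat\rho+e_i+\zeta_i$. If $\rho\ge1$, take $\alpha=\hat\rho/\rho$ and $b_i=(1-\alpha)e_i$. If $\rho<1$, take $\alpha=1$ and $b_i=q_i(\hat\rho-\rho)$. $\square$

## B Proofs for RLHF with Linear Function Approximation

Define the seminorm $N(u)=\sup_{\pi\in\Pi}|u^\top\phi(\pi)|$. We argue on the event that all tests are correct and all calls to $\mathtt{Probe}$ satisfy Lemma B.1. The counts below show that only polynomially many calls can precede a first failure, so a union bound applies.

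### B.1 Exploration

**Lemma B.1.** *Suppose $\|U^{-1}\|$ is polynomially bounded, and fix a polynomial-size set $\mathcal Z\subset\mathbb R^d$. Let $(\xi,\tau)=\mathtt{Probe}(U)$ and $v=\xi^\top\phi(\tau)$. With high probability:*

*(a) $\|\xi\|_U\le A$, and $|\xi^\top z|\le2\sqrt\iota\,\|z\|_{U^{-1}}$ for all $z\in\mathcal Z$;*

*(b) $N(u)\le2(v+1)\|u\|_U$ for all $u$;*

*(c) in Gaussian mode, $\|N(G)\|_{L_\iota}\le C\sqrt\iota\,(v+1)$ for a fresh $G\sim\mathcal N(0,U^{-1})$.*

*Proof.* Part (a) holds for every direction used, by Cauchy–Schwarz in net mode and by Gaussian tail bounds in Gaussian mode. In particular, all directions have polynomial Euclidean norm.

Let $\xi^*$ be the direction with the largest $\sup_\pi\xi^{*\top}\phi(\pi)$. For this direction, $\mathtt{Opt}$ loses at most $\frac13$. Truncation loses at most $\|\xi^*\|_2H\gamma^L\le\frac13$. By Hoeffding's inequality, sampling loses at most $\frac13$. Since the set of directions is symmetric, $N(\xi')\le v+1$ for every direction $\xi'$.

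Let $S=\sup_{\|u\|_U=1}N(u)=\sup_\pi\|\phi(\pi)\|_{U^{-1}}$. In net mode, $S\le v+1+S/2$, which gives (b).

In Gaussian mode, with probability $1-e^{-\iota}$ some draw reaches the median of $N(G)$. This median is therefore at most $v+1$. For each $\pi$, it is also at least the median of $|G^\top\phi(\pi)|$, which is at least $\frac12\|\phi(\pi)\|_{U^{-1}}$. This gives (b). Finally, $N(U^{-1/2}\,\cdot)$ is $S$-Lipschitz, so Gaussian concentration around the median gives (c). $\square$

**The pool.** Each addition to the pool doubles $\det U$. Thus $2^n\le(1+nL^2/\lambda)^d$, and $n=O(d\iota)$. The last probe has $v\le A$. Hence the final matrix $U$ satisfies
$$N(u)\le4A\|u\|_U\quad\text{for all }u, \tag{5}$$
and in Gaussian mode, $\|N(G)\|_{L_\iota}\le CA\sqrt\iota$. If $n=0$, then $V^*\le N(\mu)\le4A\sqrt\lambda B\le\varepsilon$, so every policy is $\varepsilon$-optimal.

### B.2 Proof of Theorem 5.1

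Write $\phi_i=\phi(\tau_i)$. By Lemma 4.3,
$$\hat\mu-\alpha\mu=\underbrace{-\alpha\lambda U^{-1}\mu}_{u_1}+\underbrace{U^{-1}\sum_ib_i\phi_i}_{u_2}+\underbrace{U^{-1}\sum_i\zeta_i\phi_i}_{u_3}.$$

**Terms 1 and 2.** We have $\|u_1\|_U\le\frac32\sqrt\lambda B$ and $\|u_2\|_U\le\sqrt n\max_i|b_i|$. By (5) and the choices of $\lambda$ and $b$, both $N(u_1)$ and $N(u_2)$ are at most $\varepsilon/16$.

**Term 3.** Let $\epsilon_i$ be independent signs and $G_i$ independent standard Gaussians. We apply symmetrization, the contraction principle conditionally on $\zeta$, and the comparison of signs with Gaussians (Ledoux & Talagrand, 1991, Chapters 4 and 6):
$$
\begin{aligned}
\|N(u_3)\|_{L_\iota}&\le2\,\big\|\max_i|\zeta_i|\big\|_{L_\iota}\Big\|N\Big(U^{-1}\sum_i\epsilon_i\phi_i\Big)\Big\|_{L_\iota}\\
&\le\sqrt{2\pi}\,\big\|\max_i|\zeta_i|\big\|_{L_\iota}\Big\|N\Big(U^{-1}\sum_iG_i\phi_i\Big)\Big\|_{L_\iota}.
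\end{aligned}
$$
The first norm is at most $n^{1/\iota}C\iota J\eta=O(\iota^2\eta)$. The Gaussian vector in the second norm has covariance $U^{-1}(U-\lambda I)U^{-1}\preceq U^{-1}$. By Jensen's inequality, that norm is at most $\|N(G)\|_{L_\iota}=O(A\sqrt\iota)$. Markov's inequality then gives $N(u_3)=O(A\iota^{5/2}\eta)$ with probability $1-e^{-\iota}$. By the choice of $\eta$, this is at most $\varepsilon/16$.

**Total suboptimality.** The output $\hat\pi$ satisfies
$$\alpha(V^*-V^{\hat\pi})\le2N(\hat\mu-\alpha\mu)+\varepsilon/8\le\varepsilon/2 .$$
Since $\alpha\ge\frac12$, it is $\varepsilon$-optimal. The number of queries is $\tilde O(n/\eta^2+1/b^2)=\tilde O(d+d^2/\varepsilon^2)$. There are $\tilde O(d)$ calls to $\mathtt{Opt}$, and their arguments have polynomial norm because $U\succeq\lambda I$. $\square$

### B.3 Proof of Theorem 5.2

**Number of phases.** Suppose the first ruler has return below $\eta_0$. By Lemma 4.2(a), all pool returns are below $2\eta_0$. Then (5) gives
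$$V^*\le4A\big(\sqrt\lambda B+2\eta_0\sqrt n\big)\le\varepsilon,$$
so every output is correct. Otherwise, the ruler's return starts at $\eta_0$ or more, doubles with each phase and never exceeds $L$. The cap in Line 2 is then never exceeded. In both cases there are $O(\iota)$ phases.

**Separation.** In Line 6 we have $\xi^\top\phi(\tau)>(J+2)(M+2)$, and there are at most $J+2$ pieces. So the inserted piece satisfies $\xi^\top\phi(x)>M+2$. Since $\|\xi\|_U\le A$, every convex combination $z$ of features of stored pieces satisfies
$$\|\phi(x)-z\|_{U^{-1}}>2/A. \tag{6}$$

**Number of insertions in net mode.** Fix a phase and a level. Let $W=B^{-2}I+\sum gg^\top$, where the sum runs over the edges of that level. Until the update in Line 7 is first performed, $W\preceq U$. Hence (6) gives $\|\phi(x)-z\|_{W^{-1}}>2$.

A tie, or an insertion at an end of a nonempty chain, adds one edge and multiplies $\det W$ by at least $5$.

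Now suppose a feature $f=\phi(x)$ is inserted between features $a$ and $a'$. Let $g=a'-a$ and $z=(a+a')/2$. The term $gg^\top$ is replaced by
$$(f-a)(f-a)^\top+(a'-f)(a'-f)^\top=\tfrac12gg^\top+2(f-z)(f-z)^\top .$$
Since $\|g\|_{W^{-1}}\le1$, removing $\frac12gg^\top$ at most halves the determinant, and it only increases $\|f-z\|_{W^{-1}}$. Adding the last term then multiplies the determinant by at least $9$.

So every insertion after the first at least doubles $\det W$. A level with $k$ edges therefore satisfies $2^k\le(1+4kL^2B^2)^d$, which forces $k<m$. The update in Line 7 is never performed, and there are $\tilde O(d)$ insertions in total.

**Number of insertions in Gaussian mode.** We show that the update in Line 7 preserves $\|\mu\|_\Lambda\le1$. Since $\Lambda\preceq U$, and $\Lambda$ has not changed since the levels were last emptied, (6) gives $\|g_i\|_{\Lambda^{-1}}>2/A$ for every edge. Let $t_i=|\mu^\top g_i|/\|g_i\|_{\Lambda^{-1}}$, so that $t_i\le\|\mu\|_\Lambda\le1$.

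By sortedness and (2), the chain edges satisfy
$$\sum t_i^2\le\sum t_i\le\frac A2\sum|\mu^\top g_i|\le\frac{5A}2\le\frac m{16d}.$$
Each tie satisfies $t_i^2\le\eta^2A^2/4=1/(16d)$. Thus the updated matrix $\Lambda'$ obeys
$$\|\mu\|_{\Lambda'}^2\le1-\frac1{2d}+\frac4m\cdot\frac m{8d}=1 .$$

The added matrix, conjugated by $\Lambda^{-1/2}$, has trace $4$. Therefore
$$\frac{\det\Lambda'}{\det\Lambda}\ge5\Big(1-\frac1{2d}\Big)^d\ge\frac52 .$$
The added matrix also has operator norm at most $4L^2A^2$. By induction, $\|\Lambda\|\le8dL^2A^2$.

Let $X=8dL^2A^2B^2$. Each phase has at most $d\log_2X$ updates, and consequently $\Lambda\succeq(XB^2)^{-1}I$, as Lemma B.1 requires. There are at most $(J+2)(m+1)$ insertions between updates, and hence $\tilde O(d^{5/2})$ in total. These bounds also give oracle efficiency.

**Number of queries.** Each insertion costs $\tilde O((c\eta)^{-2})$ queries, including $\mathtt{Heavy}$ and $\mathtt{Cut}$. Each new ruler costs $\tilde O(c^{-2})$, and $\mathtt{Champion}$ costs $\tilde O(n(c\eta_0)^{-2})$. Substituting the parameters gives the bounds in (i) and (ii).

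**Suboptimality.** Suppose the algorithm returns in Line 4. Let $U_0=U-\phi(\sigma_0)\phi(\sigma_0)^\top$. We bound the contribution of each level to $\|\mu\|^2_{U_0}$.

- The anchor contributes at most $25$, by (2).
- At each scale $l$, the dyadic increments of $R$ are nonnegative and sum to at most $5$, so they contribute at most $25$.
- The ties contribute at most $m\eta^2$.

Since $\|\mu\|_\Lambda\le1$,
$$\|\mu\|_{U_0}^2\le1+(J+2)\big(25(\log_2m+2)+m\eta^2\big)=O(\iota^2+\iota m\eta^2).$$
Let $\hat\mu=U^{-1}\phi(\sigma_0)$. Then $\mu-\rho\hat\mu=U^{-1}U_0\mu$. Since $U_0\preceq U$, we obtain $\|\mu-\rho\hat\mu\|_U\le\|\mu\|_{U_0}$.

The feature of a stored piece $x$ of level $j$ is the sum of $w_j\phi(\sigma_0)$, the anchor, at most $\log_2m+1$ distinct dyadic differences and at most one tie difference. By Cauchy–Schwarz, $\|\phi(x)\|_{U^{-1}}\le\sqrt{\log_2m+4}$. Lemma B.1(a) gives $M=O(\iota)$, so the stopping rule gives $v=O(\iota^2)$. By Lemma B.1(b),
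$$V^*-V^{\hat\pi}\le2N(\mu-\rho\hat\mu)+\rho/L=O\big(\iota^3+\iota^{5/2}\sqrt m\,\eta\big).$$
In net mode, the second term is at most $\varepsilon/2$ by the choice of $\eta$. In Gaussian mode, $m\eta^2=O(1)$. In both modes, $\varepsilon\ge C\iota^3$ completes the proof. $\square$

## C Proofs of the Lower Bounds

We use the standard bound
$$\mathrm{KL}\big(\mathrm{Ber}(F(D))\,\|\,\mathrm{Ber}(F(D'))\big)\le\tfrac12(D-D')^2\sup F', \tag{7}$$
where the supremum is over the interval between $D$ and $D'$. Recall that $F'(z)\le\min\{\frac14,e^{-|z|}\}$. In each construction, only the answers to queries depend on the unknown parameter.

### C.1 Proof of Theorem 5.4

Let $k=d-1$, $m=\lceil40\varepsilon\rceil\le H$ and $t=20\varepsilon/m\le\frac12$. The agent first chooses $a\in\{\pm1\}^k$. The first $m$ steps have feature $(1,a/\sqrt k)/\sqrt2$, and all later steps have feature $0$.

Draw $v$ uniformly from $\{\pm1\}^k$, and let $\mu=\sqrt2\,(\frac12,tv/\sqrt k)$. Then $\|\mu\|_2\le1$, and each of the first $m$ steps has reward $\frac12+t\,a^\top v/k\in[0,1]$.

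Let $f(a)$ be the fraction of coordinates on which $a$ and $v$ differ. Since $\sum_{h<m}\gamma^h\ge m/2$, action $a$ loses at least $20\varepsilon f(a)$. Draw $\hat a$ from the output policy. Success with probability $0.9$ implies $\mathbb Ef(\hat a)\le0.05+0.1=0.15$.

Suppose the algorithm makes at most $n$ queries. Flipping one coordinate of $v$ changes any return difference by at most $4mt/k=80\varepsilon/k$. By (7), the chain rule and Pinsker's inequality, the two transcripts are within total variation distance $20\varepsilon\sqrt n/k$. Assouad's lemma gives
$$0.15\ge\tfrac12\big(1-20\varepsilon\sqrt n/k\big),$$
so $n=\Omega(d^2/\varepsilon^2)$.

Moreover, the answers carry at most $n$ bits about $v$. Coordinatewise Fano inequalities give $n\ge I(v;\hat a)\ge k(1-h_2(0.15))=\Omega(d)$, where $h_2$ is the binary entropy. $\square$

### C.2 Proof of Theorem 5.5

In each MDP below, the initial step has reward $0$, and the only decision is between a *safe* and a *risky* action. Rewards lie in $\{0,\theta,1\}$, so they are linear in two indicator features. A noiseless annotator who breaks ties uniformly satisfies Assumption 3.1.

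**(i)** This example is in the spirit of Wang et al. (2023). The safe action yields a single reward $\theta$. The risky action yields a single reward $1$ with probability $\frac12$. All other rewards are $0$.

Every segment has return $0$, $\theta$ or $1$, so a noiseless annotator answers identically for $\theta=\frac14$ and $\theta=\frac34$. These instances have opposite optimal actions and value gap $\gamma/4$. Every policy loses at least $\gamma/8\ge1/16$ in one of them.

**(ii)** Let $\theta=\frac14\pm t$ with $t\le\frac18$. The return difference of a query has the form $D(\theta)=a\theta+b$ for integers $a,b$. For each restriction, we construct an MDP with two properties:

1. The two instances have opposite optimal actions, with value gap at least $Ht/10$.
2. Every allowed query satisfies $|D(\theta)|\ge|a|/8$ for all $\theta\in[\frac18,\frac38]$.

*Equal lengths.* The safe action leads to reward $\theta$ forever. The risky action leads to reward $1$ forever with probability $\frac14$, and to reward $0$ forever otherwise. The gap is $\gamma Ht$.

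Property 2 is clear if $a=0$ or $b=0$. Otherwise, the query compares $|a|$ steps of reward $\theta$ with $|b|\ge1$ steps of reward $1$. Equal lengths force $|a|\le|b|+1\le2|b|$. Hence $|D(\theta)|\ge|a|(\frac12-\frac38)$.

*Prefixes.* Choose $m$ with $\gamma^m\in[\frac14,\frac12]$, and let $p=(1-\gamma^m)/(1-\frac34\gamma^m)\ge\frac45$. The safe action leads to $m$ steps of reward $1$, followed by $0$ forever. With probability $p$, the risky action leads to $m$ steps of reward $1$, followed by $\theta$ forever. Otherwise, it leads to $0$ forever.

The two values agree at $\theta=\frac14$, so the gap is $p\gamma^{m+1}Ht\ge Ht/10$. A prefix that contains a reward $\theta$ also contains all $m$ unit rewards. Hence $ab\ge0$, which gives Property 2.

*Conclusion.* By Property 2, the sign of $D(\theta)$ does not depend on $\theta$. A noiseless annotator therefore reveals nothing. For $t=\frac18$, every policy loses at least $H/160$ in one of the two instances.

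Under Assumption 3.2, take $t=30\varepsilon/H$, so that no policy is $\varepsilon$-optimal in both instances. By (7) and Property 2, each query contributes KL divergence at most $2a^2t^2e^{-|a|/8}\le70t^2$. By Pinsker's inequality, $\Omega(t^{-2})=\Omega(H^2/\varepsilon^2)$ queries are necessary. $\square$

## D Proof for RLHF with General Function Approximation

We prove Theorem 6.1. Let $\mathcal V$ be the set of $r'\in\mathcal R$ under which all tests so far satisfy (1). With high probability, $r\in\mathcal V$ throughout. Lemma 4.2 and the properties of chains and ties use only (1), so they hold for every $r'\in\mathcal V$.

Let $\Gamma=10(J+2)$. Call $\tau$ *settled* if some $q\in[0,2]$ satisfies $|R'(\tau)-qR'(\sigma_0)|\le\Gamma$ for all $r'\in\mathcal V$.

**Algorithm.** Start with any ruler from $\mathcal T$ and build its standards. While some $\tau\in\mathcal T$ is unsettled, perform the following round.

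If $\tau$ is heavy, make it the ruler, rebuild the standards and empty all levels.

Otherwise, cut $\tau$ and obtain $q$. Since $\tau$ was unsettled, some *witness* $r'$, which belonged to $\mathcal V$ at the start of the round, has $|R'(\tau)-qR'(\sigma_0)|>\Gamma$. Hence some piece $x$, say of level $j$, has $|R'(x)-w_jR'(\sigma_0)|>10$. Insert $x$ as in Section 5.2, with $\eta=d_E^{-1/2}$. By (2) applied to $r'$,
$$|R'(x)-R'(z)|>5\quad\text{for every earlier piece }z\text{ stored at level }j. \tag{8}$$

**Number of ties.** Suppose a level has $d_E+1$ tied pairs. The witness of each pair has gaps below $\eta$ on all earlier tied pairs, and $d_E\eta^2\le25$. By (8), the pairs form an independent sequence of length $d_E+1$, a contradiction.

**Length of a chain.** Suppose a chain has more than $(d_E+1)^2$ elements. By the Erdős–Szekeres theorem, it contains elements $z_0,\dots,z_{d_E+1}$, listed in order of insertion, whose positions are monotone.

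Under the witness of $z_i$, the returns of $z_0,\dots,z_{i-1}$ are monotone and lie in an interval of length $5$. Their squared increments therefore sum to at most $25$. By (8), the pairs $(z_i,z_{i-1})$ form an independent sequence of length $d_E+1$, again a contradiction.

**Number of rulers.** Let $\tau^1,\tau^2,\dots$ be the replacement rulers. Each $\tau^k$ was unsettled. Taking $q=0$, some $r_k$ that belonged to $\mathcal V$ at the start of that round has $R_k(\tau^k)>\Gamma>5$.

Under $r_k$, the returns of $\tau^1,\dots,\tau^{k-1}$ at least double each time and never exceed $2^J$. Hence $R_k(\tau^{k-i(J+1)})\le2^{1-i}$ for $i\ge1$. The pairs $(\tau^k,\emptyset)$, with $k$ a multiple of $J+1$, thus form an independent sequence. So there are $O(Jd_E)$ rulers.

**Conclusion.** There are $\tilde O(d_E^3)$ rounds, and each costs $\tilde O(d_E/c^2)$ queries. At the end, all trajectories in $\mathcal T$ are settled.

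Choose $\hat r\in\mathcal V$ with $\hat R(\sigma_0)\ge\frac12\sup_{r'\in\mathcal V}R'(\sigma_0)$. Then some $\alpha\in[0,2]$ satisfies $\alpha\hat R(\sigma_0)=\rho$. For each $\tau\in\mathcal T$ and its settling value $q$,
$$|R(\tau)-\alpha\hat R(\tau)|\le|R(\tau)-q\rho|+\alpha|\hat R(\tau)-q\hat R(\sigma_0)|\le3\Gamma .$$

If $\mathcal T$ contains all feasible trajectories of length at most $L$, then $|V^\pi-\alpha V^\pi_{\hat r}|\le3\Gamma+2H\gamma^L\le3\Gamma+1$ for every $\pi$. An optimal policy for $\hat r$ is therefore $(6\Gamma+2)$-optimal. $\square$
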